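# Optimal Determinization of Windowed Symbolic Register Transducers

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic Register Transducers (SRT) are an automaton model for Complex Event Recognition in which a transition may test relations among several stored events. Alevizos, Artikis and Paliouras showed that a pattern restricted to strings of at most $w$ events can be determinized if its outputs are ignored. Their construction uses up to exponentially many registers and doubly exponentially many states in $w$. We show that $w-1$ registers and $O(w)$ states and transitions suffice, also when the window slides over a stream. For a fixed pattern with $k\ge1$ registers, the whole automaton has size $O(w^{k+1})$, where guards are included and shared subconditions are counted once. With $3(w-1)$ registers, the same size suffices to preserve all matches, with one run per match, and to complement them. For every $k\ge2$ we give a pattern, using one relation of arity $k+1$, that requires size $\Omega(w^{k+1})$. Finally, we prove a dichotomy over all data domains. Either every SRT can be determinized and complemented without a window, or both closure properties fail and determinizing some fixed pattern requires $w-O(1)$ registers. For equality on an infinite set, the worst case is exactly $w-1$.

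**Keywords:** Register Automata, Symbolic Automata, Determinization, Complex Event Recognition

## 1 Introduction

In Complex Event Recognition (CER), a stream of events is searched for occurrences of a pattern. Many patterns relate events to one another, for instance by asking for two transactions of the same company. Symbolic Register Transducers (SRT) [3] capture such patterns. They store events in registers, test arbitrary relations among them, and mark the events that form a match.

Negation and forecasting call for deterministic automata, which do not exist for every SRT. The central positive result of [3] is that a window removes this obstacle: every windowed expression has a deterministic SRT with the same language. The proof unrolls the automaton into a tree of depth $w$, gives each writing edge a fresh register, and then applies the power-set construction. The resulting bound is doubly exponential in $w$, the matches are lost, and the window is tied to the beginning of the string.

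We remove these three limitations and determine the cost of the operation. For a fixed SRT with $k\ge1$ registers and a window of $w\ge2$ events, our contributions are the following.

- We determinize with $w-1$ registers, $O(w)$ states and transitions, and size $O(w^{k+1})$, for both anchored and sliding windows. Size includes the guards and counts each distinct subcondition once. Without sharing, size $w^{O(\log w)}$ suffices (Theorem 10).
- With $3(w-1)$ registers and the same size, we preserve the matches, using one run per match. We can also complement the set of matches (Theorem 10 and Corollary 12).
- We prove that size $w^{k+1}$ is optimal in the worst case, up to a constant factor for $k\ge2$ and a logarithmic factor for $k=1$. The witness uses a relation of arity $k+1$. If guards must be conjunctions of literals, the worst-case size for anchored windows is $2^{\Theta(w^k)}$ (Theorems 13 and 14).
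- We characterize the structures over which no window is needed. Over every other structure, $w-1$ registers are optimal up to an additive constant (Theorem 17).

**Example 1.** Consider stock ticks whose company identifiers are $7,3,9,3,7,\dots$ We want to report a tick when its company has already appeared within the window. A nondeterministic SRT guesses the earlier tick and keeps it in one register. With a sliding window of three events, the fourth tick is reported and the fifth is not.

Table 1 collects the notation. Logarithms are binary, and proofs are given in the Appendix.

| Symbol | Meaning |
|---|---|
| $\mathcal U$, $S$, $M$ | universe of events, string, match |
| $\sim$, $\top$ | current event, unary relation that always holds |
| $\bullet$, $\otimes$ | outputs "marked" and "unmarked" |
| $n$, $k$, $w$ | number of states, number of registers, window length |
| $\lvert T\rvert$, $\lVert T\rVert$ | size and tree size of $T$ |
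| $\mathsf a$, $\mathsf s$ | anchored and sliding windows |
| $O_T(\cdot)$ | bound whose constant may depend on $T$ |

*Table 1: Notation.*

## 2 Related Work

We first discuss automata with registers in general and then constructions that exploit a window. Table 2 compares our bounds with those given by the construction in [3].

| Construction | Window | Matches kept | Registers | Size |
|---|---|---|---|---|
| Unrolling [3] | anchored | no | $2^{O(w)}$ | $2^{2^{O(w)}}$ |
| Theorem 13 (conjunctive guards) | anchored | optional | $w-1$ | $2^{O(w^k)}$ |
| Theorem 10(i) | both | no | $w-1$ | $O(w^{k+1})$ |
| Theorem 10(ii) | both | yes | $3(w-1)$ | $O(w^{k+1})$ |

*Table 2: Cost of determinizing a fixed pattern with $k\ge1$ registers.*

### 2.1 Automata with registers

Register automata with equality tests are neither determinizable nor closed under complement [13]. Klin, Lasota and Toruńczyk [14] show that, for equality and without guessing, a language is deterministic whenever both it and its complement are recognizable. Clemente, Lasota and Piórkowski [7] study the decidability of determinizability. Symbolic register automata [8] add unary predicates to the equality tests.

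These works fix the way stored values are compared, whereas Theorem 17 ranges over all structures. Its criterion is related to monadic decomposability [17], but it also requires that the automaton can detect equivalent events with its own guards.

### 2.2 Windows and lookback

The closest work is [3], together with the earlier versions of its windowed theorem in [1, 2]. Determinism relative to the output appears in [1] and, without registers, in [10].

Giving guards access to the most recent inputs is the idea behind lookback transducers [5] and lookback automata, which can be determinized [11]. Our buffer of $w-1$ registers implements this idea. The additional difficulty is that an SRT chooses its stored positions nondeterministically, and all these choices must be evaluated within a small size. The effect of guard syntax on the size of symbolic automata is studied in [9].

We use several other known techniques. Keeping the latest start of a partial match is how CORE handles windows [6]. Batching table lookups by sorting is standard, and stronger results are in [12]. We also use Savitch's recursion [16], the rank method [15], and the usual Ramsey argument that extracts a matching, its complement or an order from a relation with infinitely many distinct rows.

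## 3 Symbolic Register Transducers

### 3.1 Definition of Symbolic Register Transducers

Fix a structure with universe $\mathcal U$ and any set of relations, including $\top$. A string is a nonempty finite sequence of events from $\mathcal U$.

**Definition 2 (Condition).** An atom over a set $R$ of registers is an expression $P(y_1,\dots,y_r)$, where $P$ is a relation and $y_i\in R\cup\{\sim\}$. It is false if one of its arguments is an empty register. A condition is built from atoms and Boolean constants using $\neg$, $\wedge$ and $\vee$. A literal is an atom or its negation. ◀

In particular, $\top(r)$ holds exactly when register $r$ is nonempty.

**Definition 3 (SRT [3]).** An SRT is a tuple $T=(Q,q_s,Q_f,R,\Delta)$ with finitely many states, registers and transitions. A transition $(q,\phi,W,q',o)$ is enabled in state $q$ if its guard $\phi$ holds. Taking it consumes the current event, writes that event to all registers of $W\subseteq R$, outputs $o\in\{\bullet,\otimes\}$ and leads to $q'$.

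A run starts in $q_s$ with empty registers and accepts if it ends in $Q_f$. Its match is the set of positions at which it outputs $\bullet$. We write $\mathit{Match}(T,S)$ for the set of matches of accepting runs on $S$, and $\mathit{Lang}(T)$ for the set of strings with an accepting run. ◀

The expressions of [3] compile into SRT with the same registers. Since $\epsilon$-transitions neither test nor write, the usual closure construction removes them, and we assume there are none.

In [3], an accepting run must also mark its last event. This can be enforced by doubling the states. Our results therefore hold under that convention too, with complements taken among the sets that contain the last position.

**Definition 4 (Determinism).** An SRT is *deterministic* if at most one transition is enabled for each state, register contents and event. It is *per-output deterministic* if at most one is enabled for each output. In either case it is *complete* if "at most one" can be replaced by "exactly one". ◀

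A deterministic SRT has at most one match per string, so preserving matches requires the second notion.

**Definition 5 (Size).** The size $|T|$ is the total number of states, registers, transitions, entries of write sets, and distinct subconditions of guards. The tree size $\|T\|$ counts every occurrence of a subcondition separately. ◀

Thus $|T|$ treats the guards as one Boolean circuit whose inputs are atoms.

### 3.2 Anchored and sliding windows

**Definition 6 (Windows).** Let $w\ge2$.

- For the *anchored* window, $\mathit{Match}^{\mathsf a}_w(T,S)$ is $\mathit{Match}(T,S)$ if $|S|\le w$, and is empty otherwise.
- For the *sliding* window, $\mathit{Match}^{\mathsf s}_w(T,S)$ consists of the matches of $T$ on all suffixes of $S$ of length at most $w$, with positions numbered as in $S$.

For $\tau\in\{\mathsf a,\mathsf s\}$, let $\mathit{Lang}^\tau_w(T)=\{S:\mathit{Match}^\tau_w(T,S)\ne\emptyset\}$. ◀

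**Remark 7.** The anchored window is the one used in the determinization proof of [3], and the sliding window is its streaming version. The formal definition in [3] instead bounds $\max M-\min M+1$. The two readings agree when matches contain the first and the last event.

In general, the bound on length is needed. The expression

$$(\top\uparrow\otimes)^*\cdot(\top\uparrow\otimes\downarrow r)\cdot(\top\uparrow\otimes)^*\cdot(({\sim}=r)\uparrow\bullet)$$

has only singleton matches, so bounding their span has no effect. It accepts the strings whose last event has occurred before. Over an infinite universe, no deterministic SRT accepts this language (Appendix A.6).

## 4 Determinization and complement

### 4.1 Conditions that evaluate a window

Let $d=w-1$. We write incoming events cyclically to registers $b_1,\dots,b_d$ and let the guards decide whether $T$ accepts the buffered events.

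Registers cannot be shifted, so the window appears in $d$ different rotations. To handle them together, let $x_1,\dots,x_{2d-1}$ denote the sequence

$$b_1,\dots,b_d,b_1,\dots,b_{d-1}.$$

Every rotation is a factor of this sequence. For $0\le i\le j\le 2d-1$, let $\mathit{Path}(i,j)$ be the statement that $x_{i+1},\dots,x_j$ are nonempty and that $T$ accepts their contents followed by the current event. The tests we need are

$$A_t=\mathit{Path}(0,t-1)\quad(1\le t\le w),\qquad C_p=\bigvee_{i=p-1}^{p+d-1}\mathit{Path}(i,p+d-1)\quad(1\le p\le d).$$

All the $C_p$ can be computed in one pass that keeps, for each configuration of $T$, the latest position from which it is reachable. Done directly, this costs an extra factor $\log w$ for comparing positions. The next lemma lets us avoid that factor.

**Lemma 8.** *Let $B\ge2$ be a power of two, $L\ge B$ and $u\ge\log B$. There is a Boolean circuit of size $O(LB)+Lu^{O(1)}$ with the following behavior. It takes $L$ nonnegative integers of $u$ bits and $B$ masks in $\{0,1\}^L$. For each mask, it returns the largest selected integer, or $0$ if none is selected.*

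*Proof.* See Appendix A.1. ∎

**Lemma 9.** *Let $T$ have $n$ states and $k\ge1$ registers. The statements $A_t$ and $C_p$ can be expressed by conditions with $O_T(w^{k+1})$ distinct subconditions in total. They can also be expressed by conditions of total tree size $\|T\|(nw^k)^{O(\log w)}$.*

*Proof.* See Appendix A.2. ∎

### 4.2 Determinization of windowed SRT

The states now only have to count positions and remember the result of the latest test.

**Theorem 10.** *Let $T$ be an SRT over any structure, with $n$ states and $k\ge1$ registers. Let $w\ge2$ and $\tau\in\{\mathsf a,\mathsf s\}$. Over the same structure there exist*

*(i) a complete deterministic SRT $D$ with $w-1$ registers and $\mathit{Lang}(D)=\mathit{Lang}^\tau_w(T)$;*

*(ii) a complete per-output deterministic SRT $D'$ with $3(w-1)$ registers and $\mathit{Match}(D',S)=\mathit{Match}^\tau_w(T,S)$ for every $S$.*

*Both have $O(w)$ states and transitions and size $O_T(w^{k+1})$. Alternatively, their guards can be chosen so that the tree size is $\|T\|(nw^k)^{O(\log w)}$.*

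*Proof.* See Appendix A.3. ∎

The construction is syntactic and never tests whether a condition is satisfiable.

**Example 11.** For Example 1 with $w=3$, the automaton $D$ writes ticks alternately to $b_1$ and $b_2$. It enters a final state exactly when $\mathit{SameId}(b_1,\sim)\vee\mathit{SameId}(b_2,\sim)$ holds before the write.

**Corollary 12.** *Within the bounds of Theorem 10(i), a deterministic SRT accepts the complement of $\mathit{Lang}^\tau_w(T)$. Within the bounds of Theorem 10(ii), a per-output deterministic SRT has as its matches on $S$ exactly the sets $M\subseteq\{1,\dots,|S|\}$ outside $\mathit{Match}^\tau_w(T,S)$.*

*Proof.* $D$ has exactly one run for each $S$, and $D'$ has exactly one for each pair $(S,M)$. Exchange final and non-final states. ∎

The guards produced in [3] are minterms. Even with guards of this restricted kind, one exponential can be saved.

**Theorem 13.** *For anchored windows, both automata of Theorem 10 can instead be built with $w-1$ registers, size $2^{O_T(w^k)}$, and guards that are conjunctions of literals.*

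*Proof.* See Appendix A.4. ∎

## 5 Lower bounds and closure without windows

### 5.1 Size

A deterministic SRT may reuse an atom at many different times. It may also record the results of earlier tests through its choice of registers. We show that these abilities cannot lower the exponent $k+1$.

**Theorem 14.** *For every $k\ge1$ there is a structure with one relation besides $\top$, of arity $k+1$, and an SRT $T_k$ with $k$ registers and $k+3$ states, such that the following holds for both values of $\tau$. Let $D$ be a deterministic SRT for $\mathit{Lang}^\tau_w(T_k)$, or a per-output deterministic SRT for $\mathit{Match}^\tau_w(T_k,\cdot)$.*

*(i) If $k\ge2$, then $|D|=\Omega_k(w^{k+1})$. If $k=1$, then $|D|=\Omega(w^2/\log w)$.*

*(ii) If the guards of $D$ are conjunctions of literals, then $D$ has at least $\bigl(2^{\binom{w-2}{k}}-1\bigr)^{1/2}$ transitions.*

*Proof.* See Appendix A.5. ∎

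### 5.2 Registers

The negative results of [3] use equality tests. We now identify exactly the structures for which they hold. For a relation $P$, write $a\equiv_P b$ if replacing $a$ by $b$ in a single argument never changes the truth value of $P$.

**Definition 15 (Tame structure).** A structure is *tame* if for each relation $P$ there are a condition $\theta_P(x,y)$ and a number $c_P$ such that

1. $\theta_P(a,b)$ implies $a\equiv_P b$;
2. every sequence $a_0,\dots,a_{c_P}$ of events has indices $i<j$ with $\theta_P(a_i,a_j)$. ◀

**Example 16.** Unary relations give a tame structure, as does equality of an attribute with finitely many values. Equality or a linear order on an infinite set does not.

Since conditions contain no constants for events, even a finite structure may fail to be tame. Take $\mathcal U=\{1,2,3\}$ and $P=\{(1,3)\}$. Requirement 2 forces $\theta_P(1,1)$. No condition distinguishes $(1,1)$ from $(1,2)$, and yet $1\not\equiv_P2$.

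**Theorem 17.** *(a) Over a tame structure, every SRT has a complete deterministic SRT with the same language and a complete per-output deterministic SRT with the same matches. Hence languages and matches can be complemented. Windowed patterns can be determinized with a number of registers independent of $w$.*

*(b) Over any other structure, there are SRT $T,T'$ and a constant $m\ge1$ such that, for all $w$ and both values of $\tau$:*

- *every deterministic SRT for $\mathit{Lang}^\tau_w(T)$ has at least $w-m$ registers;*
- *every SRT for the complement of $\mathit{Lang}^\tau_w(T')$ has at least $\lfloor w/(2m+2)\rfloor$ registers.*

*Moreover, no deterministic SRT accepts $\mathit{Lang}(T)$, and no SRT accepts the complement of $\mathit{Lang}(T')$. If $\mathcal U$ is infinite and a condition expresses equality, one can take $m=1$.*

*Proof.* See Appendix A.6. ∎

## 6 Discussion and Conclusions

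For a fixed pattern, windowed determinization has polynomial cost once guards may share subconditions. For $k\ge2$ registers, the worst-case size is $\Theta(w^{k+1})$, whether the window is anchored or sliding and whether matches are kept or ignored. At the level of languages, the worst-case number of registers is bounded over tame structures and is $w-O(1)$ over all others.

Some questions remain open. For $k=1$, our size bounds differ by a factor $\log w$. We do not know whether the quasi-polynomial tree size can be made polynomial. The size lower bound uses a relation of arity $k+1$, so smaller automata may exist when all relations are binary. Finally, our windows count events, and we have not treated windows measured in time.

## A Appendix

### A.1 Proof of Lemma 8

We first recall how to batch lookups. Consider $t\ge2$ queries to a table with at most $t+1$ entries, where keys and values have $v\ge\log t$ bits. Sort entries and queries together by key, placing each entry before its queries. Scan the result, copying each value to the queries that follow it. Then sort the queries back into their original order. Batcher's network [4] sorts $O(t)$ records with $O(t\log^2t)$ comparators, so this takes $tv^{O(1)}$ gates.

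Now pad the list with zeros and divide it into $O(L/B)$ chunks of $B$ integers. Combining the answers from all chunks costs $O(Lu)$ gates. It suffices to handle one chunk with $O(B^2)+Bu^{O(1)}$ gates.

Place a complete binary tree over the chunk. At each node, rank the integers below it from $1$ upwards, breaking ties by index. By sorting, compute for each child a table that maps ranks in the child to ranks in its parent. At the root, also compute a table from ranks to values. Every table maps $0$ to $0$. The tables do not depend on the masks and cost $Bu^{O(1)}$ gates in total.

For each mask and node, we compute the largest rank of a selected integer, or $0$ if there is none. At a leaf this is the mask bit. At height $h\ge1$, we translate the answers of the two children through their tables and take the larger result. Keys and values have $O(h)$ bits. Performing the lookups in batches of $2^h$ masks therefore costs $h^{O(1)}$ gates per mask and node. The total is

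$$B\sum_{h=1}^{\log B}\frac{B}{2^h}\,h^{O(1)}=O(B^2).$$

One last batch, of cost $Bu^{O(1)}$, converts the ranks at the root into values. ∎

### A.2 Proof of Lemma 9

**The graph of configurations.** For $0\le j\le2d-1$, level $j$ has a node $(j,q,\alpha)$ for every $q\in Q$ and $\alpha:R\to\{0,\dots,j\}$. Here $\alpha(r)$ is the position held by $r$, and $0$ means empty. A level has at most $n(2w)^k$ such nodes. We also add an exit node $z_j$ for each $j$.

Let $\phi[\alpha,y]$ be obtained from $\phi$ by replacing $\sim$ with $y$ and each register $r$ with $x_{\alpha(r)}$. Atoms that mention a register with $\alpha(r)=0$ are replaced by false. A transition $(q,\phi,W,q',o)$ contributes these edges out of $(j,q,\alpha)$:

- if $j<2d-1$, an edge to $(j+1,q',\alpha[W\leftarrow j+1])$, labelled $\top(x_{j+1})\wedge\phi[\alpha,x_{j+1}]$;
- if $q'\in Q_f$, an *exit edge* to $z_j$, labelled $\phi[\alpha,\sim]$.

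There are $O_T(w^{k+1})$ edges, and their labels have $O_T(w^{k+1})$ subconditions in total. From now on, paths use only edges whose labels are true.

Let $\sigma_i=(i,q_s,\mathbf 0)$. By induction on $j$, paths from $\sigma_i$ to $(j,q,\alpha)$ correspond to runs of $T$ on the contents of $x_{i+1},\dots,x_j$, all nonempty, that end in $q$ with the positions $\alpha$ stored. Hence $\mathit{Path}(i,j)$ holds exactly when $z_j$ is reachable from $\sigma_i$.

**Tree size.** Regard $z_j$ as lying at level $j+1$. Reachability between adjacent levels is a disjunction of labels, of tree size $O(\|T\|)$. For more distant levels, take a disjunction over the nodes of the middle level and recurse on both halves [16]. The recursion has depth $O(\log w)$, and each round multiplies the tree size by $O(n(2w)^k)$. All tests together use $O(w^2)$ such formulas, which gives the stated tree size.

**The tests $A_t$.** Reachability from $\sigma_0$ is computed level by level with $O(1)$ gates per edge. This yields all the $A_t$ within size $O_T(w^{k+1})$.

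**The tests $C_p$.** Let $\lambda(v)$ be the largest value $i+1$ such that $v$ is reachable from $\sigma_i$, or $0$ if there is no such $i$. Then

$$C_p\iff\lambda(z_{p+d-1})\ge p.$$

We have $\lambda(\sigma_i)=i+1$. At any other node, $\lambda$ is the maximum of its values at the predecessors along true edges. Processing one edge *directly* in this recurrence costs $O(\log w)$ gates.

Choose a power of two $B$ with $\sqrt w\le B<2\sqrt w$. Divide the levels into $O(w/B)$ blocks $[c,c']$, where $c$ is a multiple of $B$ and $c'=\min(c+B,2d-1)$. Suppose $\lambda$ is known on level $c$, as it is for $c=0$. We show how to compute it on level $c'$, and at $z_j$ for $c\le j<c'$, with $O_T(Bw^k)$ gates.

Call a node $(j,q,\alpha)$ of the block *old* if $\alpha\ne\mathbf 0$ and all values of $\alpha$ are at most $c$. Call it *young* otherwise. We compute $\lambda$ at all young nodes, but at old nodes only on level $c'$.

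*Old nodes.* No $\sigma_i$ is old. An edge of the block that enters an old node writes nothing, so it comes from an old node with the same $\alpha$. Let $\rho(j,q_0,q,\alpha)$ say that the old node $(j,q,\alpha)$ is reachable from $(c,q_0,\alpha)$. These bits are computed level by level with $O_T(Bw^k)$ gates, and

$$\lambda(j,q,\alpha)=\max\{\lambda(c,q_0,\alpha):\rho(j,q_0,q,\alpha)\},\tag{1}$$

where $\max\emptyset=0$. Evaluating (1) on level $c'$ costs $O_T(w^k\log w)$ gates.

*Edges leaving young nodes.* At a young node, either $\alpha=\mathbf 0$ or some register holds one of at most $B$ positions. The block therefore has $O_T(B^2w^{k-1})$ young nodes. We process their outgoing edges directly, at cost $O_T(B^2w^{k-1}\log w)=O_T(Bw^k)$.

*Writing edges leaving old nodes.* Fix a transition $(q,\phi,W,q',o)$ with $W\ne\emptyset$, a state $q_0$, and a map $\beta:R\setminus W\to\{0,\dots,c\}$. For a given $j$, consider the non-exit edges of this transition that leave old nodes $(j,q,\alpha)$ with $\alpha$ extending $\beta$. They all have the same target. By (1), their contribution through $q_0$ is the maximum of $\lambda(c,q_0,\alpha)$ over those $\alpha$ for which both $\rho(j,q_0,q,\alpha)$ and the edge label hold.

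The list of integers $\lambda(c,q_0,\alpha)$ does not depend on $j$. Only the mask does. Pad the list to length $L=(2w)^{|W|}\ge B$ and apply Lemma 8 with $u=\lceil\log 2w\rceil$. Since $u^{O(1)}=O(B)$, the contributions for all $j$ are computed and merged into their targets with $O(LB)$ gates. There are at most $(2w)^{k-|W|}$ choices of $\beta$, so the total cost is $O_T(Bw^k)$.

*Exit edges leaving old nodes.* Fix a transition and a state $q_0$. All the corresponding exit edges on level $j$ have target $z_j$. The same argument applies, with one list of length $(2w)^k$.

The masks do not depend on $\lambda$, and the lists depend only on level $c$, so the circuit is acyclic. Summing over the blocks gives $O_T(w^{k+1})$ gates. Finally, process the exit edges of the last level directly and compare each $\lambda(z_{p+d-1})$ with $p$. This adds $O_T(w^k\log w)$ gates. ∎

### A.3 Proof of Theorem 10

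**(i)** The *phase* of time $t$ is $p=((t-1)\bmod d)+1$. The automaton writes event $t$ to $b_p$. Just before this write, $x_p,\dots,x_{p+d-1}$ hold events $t-d,\dots,t-1$, where nonpositive indices correspond to empty registers. Hence $C_p$ holds exactly when the first $t$ events form a string of $\mathit{Lang}^{\mathsf s}_w(T)$. If $t\le w$, then $x_1,\dots,x_{t-1}$ hold all earlier events, so $A_t$ decides membership in $\mathit{Lang}^{\mathsf a}_w(T)$.

A state consists of a counter and a bit that says whether the state is final. For sliding windows, the counter is the phase and the test is $C_p$. For anchored windows, the counter is $t$ and the test is $A_t$, and any event after the first $w$ leads to a rejecting sink. Each test gives two transitions, guarded by the test and by its negation, which set the bit accordingly. All outputs are $\bullet$. The bounds follow from Lemma 9.

**(ii)** Given $(S,M)$, annotate the events with two auxiliary unary predicates. $\mathit{Mark}$ holds at the positions in $M$, and $\mathit{First}$ holds only at $\min(M\cup\{|S|\})$.

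Let $\widehat T$ simulate $T$ on annotated events, with two changes. A transition with output $\bullet$ requires $\mathit{Mark}(\sim)$, and one with output $\otimes$ requires $\neg\mathit{Mark}(\sim)$. In addition, $\widehat T$ accepts only if it has read an event satisfying $\mathit{First}$. It has $2n$ states and $k$ registers, and its size and tree size are linear in those of $T$.

A suffix contains the $\mathit{First}$ position exactly when it contains all of $M$. Therefore $M\in\mathit{Match}^\tau_w(T,S)$ if and only if the annotated string belongs to $\mathit{Lang}^\tau_w(\widehat T)$.

Apply (i) to $\widehat T$. To eliminate the auxiliary predicates, add registers $f_1,\dots,f_d$ and $g_1,\dots,g_d$, and let $E=\bigwedge_i\neg\top(g_i)$. Make one copy of each transition for each output $o$, and substitute in its guard:

- $\top(f_i)$ for $\mathit{Mark}(b_i)$, and $\top(g_i)$ for $\mathit{First}(b_i)$;
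- the truth value of "$o=\bullet$" for $\mathit{Mark}(\sim)$, and $E$ for $\mathit{First}(\sim)$.

In phase $p$, a transition with output $\bullet$ also writes to $f_p$. If $E$ holds, it writes to $g_p$ as well.

These substitutions are correct as long as no earlier event has been marked. Let $t_0$ be the first marked position. At any time $t\le t_0+d$, all earlier marks lie in $[t-d,t-1]$. So $f_i$ is nonempty exactly when the event now in $b_i$ is marked, and $g_i$ is nonempty exactly when that event is the first marked one. The substitutions are thus correct up to and including time $t_0+d$.

After that time, position $t_0$ lies outside the window and the run must reject. Time $t_0+d$ is the first at which $\top(g_p)$ holds in phase $p$. The automaton records this in one more state bit and moves to a rejecting sink on the next event.

Splitting transitions according to $E$ and $\top(g_p)$ leaves $O(1)$ transitions per state, with exactly one enabled for each output. The bounds again follow from Lemma 9. ∎

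### A.4 Proof of Theorem 13

Store event $t$ in $b_t$ for $t\le d$. After $t\le w$ events, let the state be $(t,X)$. Here $X$ is the set of pairs $(q,\alpha)$, with $\alpha:R\to\{0,\dots,t\}$, such that some run of $T$ has reached $q$ with the positions $\alpha$ stored. The state is final if $X$ contains a pair with $q\in Q_f$. There are $2^{O_T(w^k)}$ states.

For $t<w$, the next set is determined by $X$ and the truth values of the $O_T(w^k)$ atoms in the conditions $\phi[\alpha,\sim]$ of Appendix A.2. Create one transition for each truth assignment, guarded by the corresponding conjunction of literals. Any event after the first $w$ leads to a rejecting sink.

To preserve matches, create one transition for each assignment and each output $o$, and compute the next set using only the transitions of $T$ with output $o$. ∎

### A.5 Proof of Theorem 14

**The pattern.** Events are natural numbers and *tables*, that is, finite subsets of $\mathbb N^k$. The relation $P(a_1,\dots,a_k,Y)$ holds when the $a_i$ are numbers, $Y$ is a table and $(a_1,\dots,a_k)\in Y$.

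$T_k$ has states $q_0,\dots,q_{k-1}$, $q_k=\mathit{even}$, $\mathit{odd}$, and one final state. It starts in $q_0$. For $i<k$, state $q_i$ may skip any event, or store it in $r_{i+1}$ and move to $q_{i+1}$. Let $\pi=P(r_1,\dots,r_k,\sim)$. The automaton switches between $\mathit{even}$ and $\mathit{odd}$ on $\pi$, and stays on $\neg\pi$. From $\mathit{odd}$ it may also enter the final state on $\pi$. The final state has no outgoing transitions. All outputs are $\bullet$.

Let $h+m+1=w$. Let $I$ be the set of increasing $k$-tuples over $\{1,\dots,h\}$, and let $N=|I|=\binom hk$. For tables $Y_1,\dots,Y_m,Z\subseteq I$, the string

$$1,2,\dots,h,Y_1,\dots,Y_m,Z\tag{2}$$

is accepted exactly when some tuple of $Z$ belongs to an odd number of the $Y_j$.

Because of the loop on $q_0$, both windowed languages agree with $\mathit{Lang}(T_k)$ on strings of length $w$. If $D$ is per-output deterministic and preserves matches, deleting its $\otimes$-transitions gives a deterministic SRT for the anchored language. We may therefore assume that $D$ is deterministic and agrees with $T_k$ on the strings (2).

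**(i)** Let $s=|D|$, and assume $N,m\ge1$. View $Y=(Y_1,\dots,Y_m)$ as a Boolean matrix with $N$ rows and $m$ columns. At least $2^{Nm-1}$ matrices have a row of odd parity. For each of them, some $Z$ leads to acceptance, so $D$ has a run on the prefix before $Z$.

The first $h$ transitions of this run do not depend on $Y$. Hence a family $\mathcal F$ of at least $2^{Nm-1}/s^m$ matrices gives the same sequence of transitions. Throughout $\mathcal F$, the state before $Z$ is the same, and so is the position held by each register.

Consider an atom of $D$ at the last step, for $Y\in\mathcal F$. Its value is either independent of $Y$ or equal to one fixed cell of $Y$, whose location does not depend on $Z$. Let $K$ be the set of these cells, so that $|K|\le s$. Two matrices of $\mathcal F$ that agree on $K$ give the same answer for every $Z$. Taking singletons for $Z$ shows that they have the same parity in every row.

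Suppose that exactly $e$ rows are not contained in $K$, and choose a cell outside $K$ in each. A matrix of $\mathcal F$ is determined by its other $Nm-e$ cells. Indeed, these include $K$ and so determine the row parities, which then determine the chosen cells. Thus $|\mathcal F|\le2^{Nm-e}$, and $e\le1+m\log s$. It follows that

$$s\ \ge\ |K|\ \ge\ m\,(N-1-m\log s).\tag{3}$$

We may assume that $w$ is large and $s\le w^{k+1}$.

For $k\ge2$, take $m=\lfloor w/2\rfloor$. Then $N=\Omega_k(w^k)$ and $m\log s=O_k(w\log w)=o(N)$, so (3) gives $s=\Omega_k(w^{k+1})$.

For $k=1$, take $m=\lfloor w/(8\log w)\rfloor$. Then $N=w-m-1$ and $m\log s\le w/4$, so (3) gives $s=\Omega(w^2/\log w)$.

**(ii)** Take $m=1$, so that $N=\binom{w-2}k$. The string (2) is accepted exactly when $Y_1\cap Z\ne\emptyset$.

Fix the last two transitions of a run. Each literal in their guards then depends on at most one of $Y_1$ and $Z$. The pairs $(Y_1,Z)$ on which these transitions are taken therefore form a Cartesian product. By determinism, the products that come from accepting runs partition the set of intersecting pairs. Hence the $2^N\times2^N$ intersection matrix has real rank at most $|\Delta_D|^2$, where $\Delta_D$ is the set of transitions of $D$.

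The disjointness matrix is the $N$-th Kronecker power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ and has rank $2^N$. The two matrices sum to the all-ones matrix, so the intersection matrix has rank at least $2^N-1$. ∎

### A.6 Proof of Theorem 17

**Part (a).** For each relation $P$ used by the given SRT, keep a list of representatives in $c_P$ registers. When an event $b$ arrives, its representative is the first list entry $a$ with $\theta_P(a,b)$. If there is none, $b$ is appended and represents itself. By requirement 2 of Definition 15, the list never has more than $c_P$ entries. By requirement 1, each event is $\equiv_P$-equivalent to its representative.

The *color* of an event is the tuple of list indices of its representatives. There are finitely many colors. Replacing arguments one at a time shows that an atom $P(\dots)$ keeps its value when stored events are replaced by their representatives for $P$.

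The new automaton records in its state the lengths of the lists and the set of reachable pairs $(q,\gamma)$. Here $\gamma$ gives each original register a color or the value "empty". The state is final if some such $q$ is final. Each guard fixes the color of the current event and the truth values of all atoms, for the relations used, over the list registers and $\sim$. This information determines the writes and the next state.

We obtain a complete deterministic SRT. Treating the two outputs separately gives the per-output deterministic one. Exchanging final and non-final states gives the complements.

A window can be imposed on the original SRT by counting in its states, after nondeterministically skipping a prefix in the sliding case. This introduces no new relations, so the number $\sum_Pc_P$ of registers does not depend on $w$.

**Part (b).** We use the following observation.

*Replacement.* Let $u,u'$ be strings of equal length that differ only at position $i$. Suppose that each relation used by an SRT $D$ has the same value in $u$ and $u'$ on every tuple of positions. By induction, the transitions of any run on $u$ also form a run on $u'$. If no register holds position $i$ at the end, the two runs end with the same state and register contents. They then have the same accepting continuations.

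Given a condition $\chi(x,\bar y)$ with $|\bar y|=m$, define two SRT, each of which guesses and stores the arguments of $\chi$.

- $T_\chi$ accepts $u\bar d$, where $\bar d$ consists of the last $m$ events, if $\chi(a,\bar d)$ holds for some event $a$ of $u$.
- $T'_\chi$ accepts a sequence of blocks of length $m+1$ if $\chi$ holds between the first event of some block and the last $m$ events of a later block.

For $T_\chi$, both windowed languages agree with the unwindowed language on strings of length at most $w$. The same holds for $T'_\chi$ when the length is also a multiple of $m+1$. We use only such strings below. Our bounds therefore apply to both windows. Since $w$ is arbitrary, they also exclude automata for the unwindowed languages.

**Case 1: some $\equiv_P$ has infinitely many classes.** We first find $\chi$, events $a_i$ and tuples $\bar d_j$ such that

$$\chi(a_i,\bar d_j)\iff i=j\qquad(i,j\ge0).\tag{4}$$

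If $\mathcal U$ is infinite and equality is expressible, we are in this case, and we take equality for $\chi$, with $m=1$.

In general, some argument of $P$, which we write first, has an infinite set of events $a$ whose rows $\{\bar c:P(a,\bar c)\}$ are pairwise distinct. In particular, $P$ has arity at least two. Choose $\bar c_1$ that splits this set into two nonempty parts. Keep an infinite part, choose $a_1$ from the other part, and repeat inside the part that was kept.

After passing to a subsequence, one literal $\psi\in\{P,\neg P\}$ is true on every $(a_j,\bar c_j)$ and false on $(a_i,\bar c_j)$ for $i>j$. By Ramsey's theorem, we may also assume that its value is constant for $i<j$. So $\psi(a_i,\bar c_j)$ is equivalent either to $i=j$ or to $i\le j$. In both cases, for $j\ge2$,

$$\psi(a_i,\bar c_j)\wedge\neg\psi(a_i,\bar c_{j-1})\iff i=j.$$

Setting $\bar d_j=(\bar c_j,\bar c_{j-1})$, dropping the first index and renumbering gives (4). Let $T=T_\chi$ and $T'=T'_\chi$.

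Now let $D$ be any SRT. It uses finitely many relations. By Ramsey's theorem, we can pass to a subsequence of the pairs $(a_i,\bar d_i)$, $i\ge1$, that is order-indiscernible for them. That is, an atom whose arguments are events $a_i$ and entries of $\bar d_0$ keeps its value under every order-preserving change of the indices $i$. Property (4) still holds after renumbering.

Suppose that $D$ is deterministic, accepts $\mathit{Lang}^\tau_w(T)$, and has fewer than $\ell=w-m$ registers. Let $u=a_2a_4\cdots a_{2\ell}$. Since $u\bar d_2$ is accepted, $D$ has a run on $u$, and this run is unique. At its end, some position $i$ is held by no register. Obtain $u'$ by replacing $a_{2i}$ with $a_{2i+1}$. As $D$ accepts $u\bar d_{2i}$, replacement shows that it accepts $u'\bar d_{2i}$. This contradicts (4).

Suppose instead that $D$ accepts the complement of $\mathit{Lang}^\tau_w(T')$ and has fewer than $\ell=\lfloor w/(2m+2)\rfloor$ registers. Let

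$$u=(a_2\bar d_0)(a_4\bar d_0)\cdots(a_{2\ell}\bar d_0),\qquad v=(a_2\bar d_3)(a_2\bar d_5)\cdots(a_2\bar d_{2\ell+1}).$$

By (4), $uv\notin\mathit{Lang}(T')$, so $D$ has an accepting run on $uv$. In this run, the first position of some block of $u$, say block $i$, is held by no register after $u$. Replace the event $a_{2i}$ at that position with $a_{2i+1}$. Then $D$ accepts the new string. But $T'$ accepts it too, because $v$ has a block ending in $\bar d_{2i+1}$. This is a contradiction.

**Case 2: every $\equiv_P$ has finitely many classes.** Let $P$ be a relation for which Definition 15 fails. Its arity $r$ is at least two, since $P(x)\leftrightarrow P(y)$ would serve for a unary relation.

For a finite set $V$ of relations, let $\theta_V(x,y)$ be the condition that each relation in $V$ is constant on the tuples over $\{x,y\}$. It holds whenever $x$ and $y$ are equivalent for all relations in $V$. By the pigeonhole principle, $\theta_V$ meets requirement 2, so it must violate requirement 1. Thus there are $a,b$ with $\theta_V(a,b)$ that some argument of $P$ distinguishes.

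A single argument works for all $V$. Otherwise, choose for each of the $r$ arguments a set $V$ for which it fails. No argument would then work for the union of these sets. Let $\chi$ be $P$ with the working argument written first, let $m=r-1$, and let $T=T'=T_\chi$.

Suppose that $D$ accepts the complement of $\mathit{Lang}^\tau_w(T)$ and has fewer than $\ell=w-m$ registers. Let $V$ be its set of relations. Since $\theta_V$ is symmetric, we can choose $a,b,\bar d$ with $\theta_V(a,b)$, $\chi(a,\bar d)$ and $\neg\chi(b,\bar d)$.

Then $D$ has an accepting run on $b^\ell\bar d$. After $b^\ell$, some position is held by no register. Replace the event at that position with $a$. Because $\theta_V(a,b)$ holds, replacement applies, and $D$ accepts a string of $\mathit{Lang}^\tau_w(T)$. This is a contradiction.

The complement therefore needs at least $w-m$ registers, which implies the stated bound $\lfloor w/(2m+2)\rfloor$. A deterministic SRT can be completed with a sink and complemented without new registers, so determinization needs at least $w-m$ registers as well. ∎
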